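# Testing the number of observation-dependent regimes in mixture autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meitz and Saikkonen derived the null distribution of the likelihood ratio statistic for one regime against two in mixture autoregressive models with observation-dependent weights, under high-level conditions. This paper derives the limit for any number of regimes under either hypothesis. We assume stationary ergodic data, compact semialgebraic parameter spaces, and positive weights and component densities that are analytic in the parameters and obey moment bounds. No reparameterization, rank condition or cone condition is needed. For the Gaussian mixture autoregressive model with all parameters switching, interior true parameters, and weight parameters bounded away from zero, we reduce the limit to a finite-dimensional Gaussian vector and cones of polynomials. We find these cones in closed form when the alternative adds one or two regimes, and for any number of regimes when the autoregressive order is zero. In the latter case the statistic for one component against $M$ is asymptotically $\chi^2_{2M-2}$. Critical values can be simulated without knowing the cones.

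## 1 Introduction

Mixture autoregressive models let a time series move between several linear autoregressions. Often the regime probabilities are functions of recent observations, as in the logistic (LMAR) model of Wong and Li (2001) and the Gaussian (GMAR) model of Kalliovirta, Meitz and Saikkonen (2015). Classical likelihood theory does not apply to the choice of the number of regimes, because a superfluous regime leaves parameters unidentified and can make the information matrix singular.

Meitz and Saikkonen (2017), henceforth MS, study the likelihood ratio (LR) test of a linear autoregression against two regimes. Their Theorem 1 presupposes a reparameterization, a quadratic expansion with a uniformly nonsingular matrix, and a cone that does not depend on the unidentified parameters. These must be found model by model. MS find them for the LMAR model with slopes bounded away from zero and for the GMAR model with a common intercept. They leave open both the unrestricted GMAR model and the test of $M\ge2$ regimes against $M+1$. Meitz, Preve and Saikkonen (2018) leave open the corresponding test for Student's $t$ components.

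When the probabilities do not depend on the observations, more is known. Chen and Li (2009) obtain a $\chi^2_2$ limit for their EM test of one normal component against two. Kasahara and Shimotsu (2015, 2018, 2019) treat one additional component in normal mixture regressions, Markov switching models and multivariate normal mixtures. For several additional normal components, Ho and Nguyen (2016) and Zhang and Zhang (2026) obtain estimation rates.

General LR theorems under loss of identifiability include Dacunha-Castelle and Gassiat (1999), Andrews (2001), Liu and Shao (2003), Olteanu and Rynkiewicz (2012), and Ekvall et al. (2026). They require an expansion, linear independence of derivatives, or a Donsker property of normalized scores, and verifying these is the difficulty here. Closest in spirit to our general result is Watanabe (2009), who uses ideals of analytic functions and resolution of singularities. He assumes independent data and a log-likelihood ratio that is analytic as an $L^r$-valued map. The LMAR model violates even the second assumption: for normal $y$, the Taylor series of $a\mapsto(1+e^{-ay})^{-1}$ at zero diverges in $L^2$.

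We make three contributions.

1. Theorem 1 gives the null limit for arbitrary numbers of regimes. It replaces the high-level conditions of MS by analyticity, moment bounds and semialgebraic parameter spaces. It covers LMAR models whose slopes may vanish, unrestricted GMAR models, and their Student's $t$ version.
2. Theorem 2 evaluates the limit for the unrestricted GMAR model with $M_0$ regimes against any $M>M_0$. The cones are in closed form for $M\le M_0+2$, which answers both questions of MS for this model.
3. For independent normal observations the cones are linear spaces for every $M$. This gives the $\chi^2_{2M-2}$ limit, which to our knowledge is new for $M\ge3$.

Like MS, we use compact parameter spaces, exclude zero mixing weights, and hold the data generating process fixed.

Section 2 describes the models, Section 3 derives the limits, Section 4 treats critical values, and Section 5 concludes. Proofs are in Appendices A–C.

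The letters $c$ and $C$ denote positive constants that may change between occurrences. Polynomials carry the Euclidean norm of their coefficients, and $z_\pm=\max(\pm z,0)$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

## 2 Mixture autoregressive models

### 2.1 General formulation

Fix $p\ge0$. Put $\boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p})$, $x_t=(y_t,\boldsymbol y_{t-1})$ and $\mathcal F_t=\sigma(y_s,\ s\le t)$. A model with $M$ regimes and parameter $\theta\in\mathbb R^d$ specifies the density of $y_t$ given $\mathcal F_{t-1}$ as

$$
f(x_t;\theta)=\sum_{m=1}^M\alpha_{m,t}(\theta)f_m(x_t;\theta),\qquad
\alpha_{m,t}(\theta)=\frac{w_m(\boldsymbol y_{t-1};\theta)}{\sum_jw_j(\boldsymbol y_{t-1};\theta)}.
$$

Here $w_m>0$, and the $f_m$ are positive conditional densities.

### 2.2 Two particular examples

In both examples $f_m$ is the conditional density of a Gaussian AR($p$) model with parameter $\vartheta_m=(\phi_{m0},\dots,\phi_{mp},\sigma_m^2)$. This parameter ranges over a compact semialgebraic subset $\Phi$ of the stationarity region, where $\sigma_m^2>0$.

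**LMAR Example.** Here $w_m=\exp\{a_m'(1,\boldsymbol y_{t-1})\}$ with $a_M=0$.

**GMAR Example.** Let $\mathsf n_i(\cdot;\vartheta)$ be the density of $i$ consecutive observations of the stationary Gaussian AR($p$) process with parameter $\vartheta$, and let $\mathsf n_0=1$. Then $w_m=\alpha_m\mathsf n_p(\boldsymbol y_{t-1};\vartheta_m)$, where $\alpha_m>0$ and $\sum_m\alpha_m=1$. The model has a stationary ergodic solution, under which $x_t$ has density

$$
\pi(x;\theta)=\sum_m\alpha_m\mathsf n_{p+1}(x;\vartheta_m)
$$

(Kalliovirta et al., 2015). For $p=0$ it is the ordinary normal location–scale mixture. Replacing $\mathsf n_p$ and $\mathsf n_{p+1}$ by Student's $t$ densities gives the model of Meitz et al. (2018).

## 3 Test procedure

### 3.1 The null hypothesis and the LR test statistic

Let $\Theta_0\subset\Theta_1$ be the restricted and unrestricted parameter spaces, with the model defined on a neighborhood of $\Theta_1$. The statistic is

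$$
LR_T=2\Big[\max_{\Theta_1}L_T-\max_{\Theta_0}L_T\Big],\qquad L_T(\theta)=\sum_{t=1}^T\log f(x_t;\theta).
$$

**Assumption 1.** (i) The process $y_t$ is stationary and ergodic, with conditional density $f^*=f(\cdot;\theta^*)$ for some $\theta^*\in\Theta_0$. (ii) $\Theta_0$ and $\Theta_1$ are compact and semialgebraic.

Call a positive function $a(x;\theta)$ *tame at* $\theta^\circ$ if the following holds for every $r<\infty$. There are an open polydisc $U\subset\mathbb C^d$ centered at $\theta^\circ$ and a function $Y\ge1$ with $E[Y(x_t)^r]<\infty$, such that $a$ extends continuously to $\mathbb R^{p+1}\times U$, is holomorphic in $\theta$, and satisfies

$$
|a(x;\theta)|\le Y(x)a(x;\theta^\circ)\ \text{ on }U,\qquad
a(x;\theta)\ge a(x;\theta^\circ)/Y(x)\ \text{ on }U\cap\mathbb R^d.
$$

Sums of tame functions are tame.

**Assumption 2.** For every $\theta\in\Theta_1$ and every $m$, the functions $w_m$ and $w_mf_m$ are tame at $\theta$, and $E[(\log f_m(x_t;\theta))^2]<\infty$.

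The condition is placed on the unnormalized weights. The normalized logistic weights have complex poles, but the $w_m$ do not.

#### 3.1.1 Examples (continued)

**LMAR Example.** Take $\Theta_1=A\times\Phi^M$, where $A$ is any compact semialgebraic set of values of $(a_1,\dots,a_{M-1})$. Zero slopes are allowed. Let $\Theta_0$ impose $\vartheta_1=\dots=\vartheta_M$, and let the data be stationary Gaussian AR($p$) with parameter interior to $\Phi$.

**GMAR Example.** We use the following set-up.

**Assumption 3.** The data are a stationary GMAR process with $M_0<M$ regimes, weight parameters $\alpha_j^*$, and distinct parameters $\vartheta_j^*$ interior to $\Phi$. The set $\Theta_1$ is defined by $\vartheta_m\in\Phi$, $\alpha_m\ge\underline\alpha$ and $\sum_m\alpha_m=1$, where

$$
0<(M-M_0+1)\,\underline\alpha<\min_j\alpha_j^*.
$$

The set $\Theta_0$ consists of the points of $\Theta_1$ with at most $M_0$ distinct $\vartheta_m$.

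Appendix B verifies Assumption 2 in both examples, and in the Student's $t$ model.

### 3.2 Quadratic expansion of the log-likelihood function

Put $h(x;\theta)=f(x;\theta)/f^*(x)-1$, and let $\Theta^*=\{\theta\in\Theta_1:h(\cdot;\theta)\equiv0\}$, which is compact. Write $\|\cdot\|_2$ for the norm of $L^2$ under the law of $x_t$. Call $\xi(x;\theta)$ *smooth* on a closed ball $B$ if, for almost every $x$, it is $d$ times continuously differentiable in $\theta$, and

$$
E\sup_B\|\partial_\theta^\gamma\xi(x_t;\theta)\|^2<\infty,\qquad 0\le|\gamma|\le d.
$$

The next lemma shows that an expansion of the kind assumed by MS always exists locally. Its matrix may be singular, but it is uniformly positive in the directions that the model can reach.

**Lemma 1.** *Under Assumptions 1 and 2, each $\theta^\circ\in\Theta^*$ is the center of a closed ball $B$ with the following property. There are a finite-dimensional real analytic vector $g(\theta)$ defined near $B$, a smooth vector $u(x;\theta)$ and a smooth matrix $R(x;\theta)$ such that, on $B$:*

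*(i) $h=g'u$ and $\log(1+h)=g'u-\frac12g'Rg$.*

*(ii) $E[u(x_t;\theta)\mid\mathcal F_{t-1}]=0$.*

*(iii) With $\mathcal I(\theta)=E[R(x_t;\theta)]$, we have $\|h\|_2^2\ge c\|g\|^2$ and $g'\mathcal Ig\ge c\|g\|^2$. Moreover, $\mathcal I=E[uu']$ wherever $g=0$.*

### 3.3 Approximating the model with a cone

For $i=0,1$, let $\Lambda_i$ be the cone of all $L^2$ limits of $h(\cdot;\theta_n)/\epsilon_n$, where $\theta_n\in\Theta_i$ and $\epsilon_n\downarrow0$.

Fix finitely many balls from Lemma 1 whose interiors cover $\Theta^*$. For each such ball, let $K_i(B)$ be the closed set of all limits of $(\theta_n,g(\theta_n)/\epsilon_n)$, where $\theta_n\in\Theta_i\cap B$ and $\epsilon_n\downarrow0$.

**Lemma 2.** *Under Assumptions 1 and 2:*

*(i) $\Lambda_i=\bigcup_B\{\lambda'u(\cdot;\theta):(\theta,\lambda)\in K_i(B)\}$.*

*(ii) Every point of $K_i(B)$ can be reached along any prescribed positive sequence $\epsilon_n\to0$.*

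Part (ii) replaces the cone assumptions of MS. Its proof uses curve selection, as Drton (2009) does for semialgebraic hypotheses in regular models.

### 3.4 The LR test statistic

#### 3.4.1 The limiting distribution

Let $\mathbb G$ be the centered Gaussian process on $L^2$ whose covariance is the inner product. For a cone $\Lambda\subset L^2$ put

$$
V(\Lambda)=\operatorname*{ess\,sup}_{e\in\Lambda}\{2\mathbb G(e)-\|e\|_2^2\}.
$$

In finite dimensions this is the expression $Z'\mathcal IZ-\inf_\lambda(\lambda-Z)'\mathcal I(\lambda-Z)$ used by Andrews (2001) and MS.

**Theorem 1.** *Under Assumptions 1 and 2, $V(\Lambda_1)$ is almost surely finite and*

$$
LR_T\overset d\to W:=V(\Lambda_1)-V(\Lambda_0).
$$

*The law of $W$ has no atom except possibly at zero.*

#### 3.4.2 Examples (continued)

**LMAR Example.** Theorem 1 applies for every $M$. Allowing zero slopes adds new directions. If $A$ contains a point at which all slopes vanish, then $\Lambda_1$ contains the Hermite polynomials of degrees $3,\dots,2M$ in the standardized innovation (Appendix B). These are orthogonal to all the LMAR scores used by MS.

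**GMAR Example.** We describe the cones by polynomials in $s=(s_0,\dots,s_p)$. Put

$$
\ell=s_0+\dots+s_p,\qquad
\mathcal T=\{s'\Delta s:\Delta\text{ symmetric Toeplitz}\},\qquad
\mathcal Q=\mathbb R\ell\oplus\mathcal T.
$$

Then $\dim\mathcal T=p+1$ and $\ell^2\in\mathcal T$. Let $\mathcal A$ be the algebra generated by $1$ and $\mathcal Q$. By the Yule–Walker equations, the map from $\vartheta$ to the cumulant generating function of $\mathsf n_{p+1}(\cdot;\vartheta)$ is a homeomorphism onto an open subset of $\mathcal Q$. A perturbation of a regime is thus an element of $\mathcal Q$.

For a probability vector $\beta\in\mathbb R^k$ and $q\in\mathcal Q^k$, define

$$
F(\beta,q)=\text{the Taylor polynomial of degree }2k\text{ at }s=0\text{ of }\ \sum_{m=1}^k\beta_m\big(e^{q_m(s)}-1\big).
$$

For $0<b\le1/k$, let $\mathcal K_k(b)$ be the set of limits of $F(\beta_n,q_n)/\epsilon_n$, where $\epsilon_n\downarrow0$ and all entries of $\beta_n$ are at least $b$. Let $\mathcal C_k(b)$ consist of those limits with no terms of degree below three. These are closed cones in $\mathcal A$ that depend only on $p$, $k$ and $b$.

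Write $\mathsf n_j^*=\mathsf n_{p+1}(\cdot;\vartheta_j^*)$ and $\pi^*=\sum_j\alpha_j^*\mathsf n_j^*$. For $P\in\mathcal A$ put

$$
r_j[P]=\frac{P(-\nabla_x)\mathsf n_j^*}{\pi^*},\qquad
e_j[P]=r_j[P]-E\big[r_j[P](x_t)\mid\boldsymbol y_{t-1}\big].
$$

Let $\tilde e_j[P]$ be the residual of $e_j[P]$ after projection on the space of ordinary null scores,

$$
\mathcal S=\Big\{\sum_je_j[t_j+q_j]:\ q_j\in\mathcal Q,\ t_j\in\mathbb R,\ \sum_jt_j=0\Big\}.
$$

**Theorem 2.** *Suppose Assumption 3 holds.*

*(i) With the maximum taken over positive integers $k_j$,*

$$
LR_T\overset d\to\max_{k_1+\dots+k_{M_0}=M}
V\Big(\Big\{\sum_{j=1}^{M_0}\tilde e_j[P_j]:\ P_j\in\mathcal C_{k_j}(\underline\alpha/\alpha_j^*)\Big\}\Big).
$$

*The linear map $(P_j)\mapsto\sum_j\tilde e_j[P_j]$ is one-to-one on tuples in $\mathcal A$ with no terms of degree below three.*

*(ii) For $k\le3$ the cones do not depend on $b$. They are $\mathcal C_1=\{0\}$ and*

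$$
\begin{aligned}
\mathcal C_2&=\{a\ell E+a'E^2:\ E\in\mathcal T,\ a\in\mathbb R,\ a'\ge0\}\ \cup\ \{\ell E-a'\ell^4:\ E\in\mathcal T,\ a'\ge0\},\\
\mathcal C_3&=\{P+G^2:\ P\in\mathcal C_2,\ G\in\mathcal T\}\ \cup\ \big(\ell\mathcal T+\ell^2\mathcal T+\mathbb R\ell^5+\mathbb R\ell^6\big).
\end{aligned}
$$

*(iii) For every $k$, $\mathcal C_k(b)\supset\operatorname{span}\{\ell^3,\dots,\ell^{2k}\}$, with equality if $p=0$.*

The integer $k_j$ counts the fitted regimes that approach the $j$th true regime. Part (iii) shows that the degree $2k$ cannot be lowered. The two-piece form of $\mathcal C_2$ is the Toeplitz counterpart of the cones of Kasahara and Shimotsu (2015, 2019).

For $M_0=1$, drop the subscript $j$. Let $\Gamma_i$ be the true covariance matrix of $i$ consecutive observations, and put $\bar P=P(0,\cdot)$. Then

$$
E\big[e[P]\,e[Q]\big]=\big[P(\Gamma_{p+1}^{-1}\nabla)Q\big](0)-\big[\bar P(\Gamma_p^{-1}\nabla)\bar Q\big](0).\tag{1}
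$$

Write $Z(P)=\mathbb G(e[P])/\|e[P]\|_2$.

**Corollary 1.** *Suppose Assumption 3 holds.*

*(i) For a linear autoregression against two unrestricted regimes,*

$$
LR_T\overset d\to\sup_{E\in\mathcal T\setminus\{0\}}\Big[Z(\ell E)^2+\max\big\{Z(E^2)_+^2,\ Z(\ell^4)_-^2\big\}\Big].
$$

*(ii) If $p=0$, the limit is a maximum of finitely many, generally dependent, $\chi^2_{2(M-M_0)}$ variables. If also $M_0=1$, it is $\chi^2_{2M-2}$.*

MS (Section 3.3.1) report that their expansion for unequal intercepts meets additional degeneracies at the weight $1/2$ and, for $p=1$, at the autoregressive coefficient $-1/2$. Corollary 1(i) covers both without a separate case.

## 4 Simulation-based critical values

The following procedure needs no knowledge of the cones. It combines the Gaussian multipliers of Hansen (1996) with the rescaling idea of Dümbgen (1993) and Hong and Li (2020). For the ordinary bootstrap in related problems, see Tuvaandorj (2026).

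Choose $\tau=\tau_T\to\infty$ with $\tau^2/T\to0$, and $J=J_T\to\infty$. Draw independent standard normal variables $v_{tj}$, independently of the data, and compute

$$
L_T^j(\theta)=\sum_{t=1}^T(1+\tau v_{tj})\log f(x_t;\theta),\qquad
LR_T^j=\frac2{\tau^2}\Big[\max_{\Theta_1}L_T^j-\max_{\Theta_0}L_T^j\Big].
$$

The $p$-value is $\hat p_T=J^{-1}\sum_{j=1}^J\mathbf 1(LR_T^j\ge LR_T)$.

**Theorem 3.** *Under Assumptions 1 and 2, $P(\hat p_T\le a)\to a$ for every $0<a<P(W>0)$. If instead $f^*=f(\cdot;\theta)$ for some $\theta\in\Theta_1$ but for no $\theta\in\Theta_0$, and the other conditions hold, then $\hat p_T\to0$ in probability.*

In the GMAR example $P(W>0)=1$, because Theorem 2 gives $W\ge V(\mathbb R\tilde e_1[\ell^3])\sim\chi_1^2$. The same conclusion holds in the LMAR example if $A$ allows a nonconstant weight (Appendix B).

## 5 Conclusions

For analytic mixture autoregressions satisfying Assumptions 1 and 2, the LR statistic has a null limit for any numbers of regimes, and this limit can be simulated. For the unrestricted GMAR model the limit is explicit when one or two regimes are added.

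We have not found $\mathcal C_k$ in closed form for $k\ge4$ and $p\ge1$. Nor have we studied vanishing mixing weights, uniformity over the null hypothesis, or finite-sample accuracy.

## Appendix

## A Details for the general results

Since $f^*>0$, the law of $x_t$ has full support. Continuous functions of $x$ that agree almost surely therefore agree everywhere.

We use two facts about the ring of germs of holomorphic functions at a point (Hörmander, 1990, Section 6.3). Every ideal is finitely generated. Also, if holomorphic functions converge uniformly near the point and their germs lie in an ideal, then so does the germ of the limit.

**Proof of Lemma 1.** Apply tameness to $\sum_mw_m$ and $\sum_mw_mf_m$, with $r$ large. Shrink $U$ so that continuity holds up to its boundary. Put

$$
D(x;\theta)=\frac{\sum_mw_m(\theta)}{\sum_mw_m(\theta^\circ)},\qquad
N(x;\theta)=\frac{\sum_m(w_mf_m)(\theta)}{\sum_m(w_mf_m)(\theta^\circ)}-D(x;\theta).
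$$

On $U$ we have $|D|\le Y$ and $|N|\le2Y$. At real points, $h=N/D$, $1/D\le Y$ and $1/(1+h)\le Y^2$. The map $x\mapsto N(x;\cdot)$ is continuous into the Banach space $H^\infty(U)$ of bounded holomorphic functions.

*Step 1: generators.* For bounded measurable real $\psi$, put $N_\psi(\theta)=E[\psi(x_t)N(x_t;\theta)]$. The germs of these functions at $\theta^\circ$ generate an ideal. Finitely many of them, $g_i=N_{\psi_i}$, already generate it.

The functions in $H^\infty(U)$ whose germs lie in this ideal form a closed subspace $\mathcal E$. It contains every $N(x;\cdot)$, as we see by taking for $\psi$ normalized indicators of balls shrinking to $x$.

*Step 2: division with a bound.* Let $U_j$ be $U$ with its radii divided by $j$. Let $\mathcal E_j$ be the set of elements of $\mathcal E$ that equal $g'a$ on $U_j$ for some holomorphic vector $a$ bounded by $j$. These sets cover $\mathcal E$, are convex and symmetric, and are closed by Montel's theorem. By Baire's theorem one of them contains a ball about zero. For that $j$, every $\varphi\in\mathcal E$ equals $g'a$ on $U_j$ with $\sup\|a\|\le C\sup_U|\varphi|$.

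Among the holomorphic solutions $a$, choose the one of least norm in $L^2(U_j)$. It is the unique solution orthogonal to the kernel of $a\mapsto g'a$, so it depends linearly and continuously on $\varphi$. Thus

$$
N(x;\theta)=g(\theta)'a(x;\theta),
$$

with $a$ continuous in $x$. By Cauchy's estimates, each $\theta$-derivative of $a$, $N$ and $D$ is bounded by a multiple of $Y(x)$ near a small real ball $B$.

*Step 3: the expansion.* Put $\tilde u=(\operatorname{Re}a)/D$ and $u=\tilde u-E[\tilde u\mid\boldsymbol y_{t-1}]$, computing the expectation by integration against $f^*$. Since $g$ is real on $B$ and $E[h\mid\mathcal F_{t-1}]=0$, we obtain $h=g'u$ and (ii). Taylor's formula gives the rest of (i), with

$$
R=\rho(h)uu',\qquad\rho(h)=2\int_0^1\frac{1-z}{(1+zh)^2}\,dz.
$$

The derivatives of $\tilde u$ and $\rho(h)$ up to order $d$ are bounded by a multiple of a power of $Y$, with exponent depending only on $d$. For $r$ large, differentiation under the integral and the inequalities of Jensen and Hölder show that $u$ and $R$ are smooth.

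Finally, $|g_i|=|E[\psi_iDh]|\le C\|h\|_2$. Hence $g'E[uu']g=\|h\|_2^2\ge c\|g\|^2$. The matrix $\mathcal I-E[uu']$ is continuous and vanishes wherever $g=0$, in particular at $\theta^\circ$. Shrinking $B$ gives (iii). ∎

**Proof of Lemma 2.** (i) Suppose $h(\cdot;\theta_n)/\epsilon_n\to e$. Along a subsequence, $\theta_n\to\theta$. Fatou's lemma gives $\theta\in\Theta^*$, so $\theta$ is interior to one of the balls. By Lemma 1(iii), $g(\theta_n)/\epsilon_n$ is bounded, and along a further subsequence it tends to some $\lambda$. Since $u$ is continuous in $L^2$, we get $e=\lambda'u(\cdot;\theta)$. The same continuity gives the reverse inclusion.

(ii) The curve selection lemma (Łojasiewicz, 1965) says that a point in the closure of a semianalytic set is the starting point of a continuous path that otherwise lies in the set. Apply it to the point $(\theta,\lambda,0)$ and the set

$$
\{(\theta',\lambda',\epsilon):\ \theta'\in\Theta_i\cap B,\ \epsilon>0,\ g(\theta')=\epsilon\lambda'\}.
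$$

The last coordinate of the path is continuous and vanishes only at the start. For large $n$ it takes the value $\epsilon_n$, at times that tend to zero. ∎

To prove Theorems 1 and 3 together, we allow two choices of weights: $\omega_t=1$ with $\tau=1$, or $\omega_t=1+\tau v_{tj}$ as in Section 4. On each ball put

$$
S_T(\theta)=\tau^{-1}T^{-1/2}\sum_t\omega_tu(x_t;\theta),\qquad
\mathcal I_T(\theta)=T^{-1}\sum_t\omega_tR(x_t;\theta).
$$

**Lemma A.1.** *(i) If $\xi$ is smooth on $B$, then $T^{-1}\sum_t\omega_t\xi(x_t;\theta)\to E\xi$ in probability, uniformly on $B$. For $\xi=\log f$ this holds uniformly on $\Theta_1$, with a continuous limit.*

*(ii) Jointly over the balls, $S_T$ converges weakly in $C(B)$ to a continuous version $S$ of $\mathbb G(u(\cdot;\theta))$. For two different $j$ the convergence is joint and the limits are independent.*

*Proof.* Let $\zeta_t$ be either $u(x_t;\cdot)$ or $v_{tj}\xi(x_t;\cdot)$. This sequence and its derivatives are martingale differences. Hence, in the Sobolev space $H^d(B)$,

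$$
E\Big\|T^{-1/2}\sum_t\zeta_t\Big\|_{H^d}^2=E\|\zeta_1\|_{H^d}^2<\infty.
$$

The embedding of $H^d(B)$ in $C(B)$ is compact, so these normalized sums are tight in $C(B)$.

The central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961) identifies the finite-dimensional limits. In the multiplier case the term $\tau^{-1}T^{-1/2}\sum_tu$ is negligible, and different $j$ give uncorrelated sums. This proves (ii).

In (i) the multiplier term is uniformly $O_p(\tau T^{-1/2})=o_p(1)$. The other term obeys the uniform ergodic theorem for continuous functions with an integrable envelope (Ranga Rao, 1962). Tameness and Cauchy's estimates make $\log f$ smooth near every point of $\Theta_1$, and compactness finishes the proof. ∎

**Proof of Theorem 1.** Put $Q_T(\theta)=2\tau^{-2}\sum_t\omega_t\log(1+h(x_t;\theta))$. The statistic equals $\max_{\Theta_1}Q_T-\max_{\Theta_0}Q_T$, and $Q_T(\theta^*)=0$.

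By Jensen's inequality, $E\log(1+h)<0$ outside $\Theta^*$. Lemma A.1(i) then shows that, with probability tending to one, $Q_T<0$ outside the interiors of the balls. On a ball, put $\epsilon_T=\tau T^{-1/2}$. Lemma 1 gives the identity

$$
Q_T(\theta)=2\lambda'S_T(\theta)-\lambda'\mathcal I_T(\theta)\lambda,\qquad\lambda=g(\theta)/\epsilon_T.
$$

Suppose first that $S_T\to S$ and $\mathcal I_T\to\mathcal I$ are deterministic uniformly convergent sequences. We claim that

$$
\Big(\sup_{\Theta_i\cap B}Q_T\Big)_+\to
\Big(\sup_{K_i(B)}\{2\lambda'S(\theta)-\lambda'\mathcal I(\theta)\lambda\}\Big)_+,\tag{2}
$$

where $\sup\emptyset=-\infty$. By Lemma 1(iii), for large $T$ the criterion is negative unless $\|\lambda\|\le C$. Cluster points of the remaining pairs $(\theta,\lambda)$ lie in $K_i(B)$, which gives the upper bound. Lemma 2(ii) gives the lower bound.

By Lemma A.1 and the extended continuous mapping theorem, (2) holds in distribution, jointly in $i$ and $B$. On $K_i(B)$ we have $g(\theta)=0$, and so

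$$
\lambda'\mathcal I(\theta)\lambda=\|\lambda'u(\cdot;\theta)\|_2^2\ge c\|\lambda\|^2.
$$

The maximum over $B$ of the limits in (2) is therefore finite and attained. It equals $V(\Lambda_i)$ by Lemma 2(i). This proves the convergence for both choices of $\omega_t$.

It remains to exclude nonzero atoms. Let $\hat e_i=\lambda'u(\cdot;\theta)$ be any maximizer for $\Lambda_i$. Optimizing its scale shows that $V(\Lambda_i)=\|\hat e_i\|_2^2$.

Fix an element $\varphi$ of a countable orthonormal basis of $L^2$. Write $S=S^\circ+zE[u\varphi]$, where $z=\mathbb G(\varphi)$ is independent of $S^\circ$. Given $S^\circ$, each $V(\Lambda_i)$ is a finite convex function of $z$. It is differentiable outside a countable set, with derivative $2E[\hat e_i\varphi]$.

For fixed $w$, the points $z$ at which $W=w$ and $dW/dz\ne0$ are isolated in the level set, hence countable. So, almost surely on $\{W=w\}$, we have $E[\hat e_1\varphi]=E[\hat e_0\varphi]$ for every basis element. Then $\hat e_1=\hat e_0$, which forces $w=0$. ∎

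**Proof of Theorem 3.** The preceding proof shows that $(LR_T^1,LR_T^2)$ converges to two independent copies of $W$. Hence, for $z>0$, the mean of $J^{-1}\sum_j\mathbf 1(LR_T^j\ge z)$ tends to $\bar F(z)=P(W\ge z)$, and its variance tends to zero. By monotonicity and the continuity of $\bar F$, the convergence in probability is uniform on $[z_0,\infty)$ for every $z_0>0$.

Choose $z_0>0$ with $\bar F(z_0)>a$. The probability that $LR_T\le z_0$ and $\hat p_T\le a$ tends to zero. On $\{LR_T>z_0\}$ we have $\hat p_T=\bar F(LR_T)+o_p(1)$. Since $P(\bar F(W)\le a')=a'$ for all $a'$ near $a$, the first claim follows.

For the second claim, Lemma A.1(i) still applies. Both $LR_T/T$ and $\tau^2LR_T^1/T$ tend in probability to $2\min_{\Theta_0}E\log(f^*/f)>0$. Thus $E\hat p_T=P(LR_T^1\ge LR_T)\to0$. ∎

## B Assumption 2 and details for the LMAR example

**Lemma B.1.** *Let $Q(x;\theta)$ be a polynomial of degree at most two in $x$, with real analytic coefficients.*

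*(i) If $Ee^{\kappa y_t^2}<\infty$ for some $\kappa>0$, then $e^Q$ is tame.*

*(ii) If $E|y_t|^\kappa<\infty$ for some $\kappa>0$ and $Q(x;\theta^\circ)\ge c(1+\|x\|^2)$, then $a(\theta)Q^{b(\theta)}$ is tame at $\theta^\circ$ for all real analytic $a>0$ and $b$.*

*Proof.* For any $\eta>0$, on a small polydisc, $|Q(x;\theta)-Q(x;\theta^\circ)|\le\eta(1+\|x\|^2)$. In (i) take $Y=e^{\eta(1+\|x\|^2)}$. In (ii) the ratio $Q(x;\theta)/Q(x;\theta^\circ)$ stays within $1/2$ of one, so the power is holomorphic. After shrinking the polydisc we may take $Y=C(1+\|x\|)^\eta$. In both cases $Y$ has $r$ moments for small $\eta$. ∎

In both examples $y_t$ is normal or a finite mixture of normals, so (i) applies to $w_m$ and $w_mf_m$. Part (ii) covers the Student's $t$ model, whose stationary solution has a finite variance. Also, $|\log f_m|$ grows at most quadratically in the first case and logarithmically in the second, so it is square integrable.

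In the LMAR example, let $z_t$ be the standardized innovation. The cone $\Lambda_0$ is the span of the AR($p$) scores. Fix a point of $A$ with some $\alpha_{m,t}$ nonconstant. Varying all regimes together and $\sigma_m^2$ separately gives

$$
\Lambda_1\supset\Lambda_0+\mathbb R\,\alpha_{m,t}(z_t^2-1).
$$

The added direction is not in $\Lambda_0$, so $W$ dominates a $\chi_1^2$ variable.

Next fix constant weights and the true autoregressive coefficients, and vary the intercepts and variances. This is the $p=0$ GMAR model for the innovations. Lemma C.2 and expansion (5) below put the Hermite polynomials in $z_t$ of degrees $3,\dots,2M$ in $\Lambda_1$.

## C Details for the GMAR example

We shall use the following elementary fact.

**(E)** *If $Q_j$ are distinct real polynomials without constant terms, and polynomials $P_j$ satisfy $\sum_jP_je^{Q_j}=0$, then all $P_j=0$.*

Indeed, along a generic ray one nonzero term would dominate all the others.

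### C.1 The moment map

Write $q_m=\mu_m\ell+Q_m$ and $|q|=\max_m(|\mu_m|+\|Q_m\|^{1/2})$. Let $F_i$ be the part of $F$ of degree $i$. The scaling $(\mu_m,Q_m)\mapsto(t\mu_m,t^2Q_m)$ multiplies $F_i$ by $t^i$.

The scalar case of the next lemma, and its proof, are due to Zhang and Zhang (2026).

**Lemma C.1.** *If $\beta$ has positive entries and $F(\beta,q)=0$, then $q=0$. Uniformly over $\beta$ with entries at least $b$,*

$$
\|F\|\ge c\min(1,|q|^{2k}),\qquad\|F_i\|\le C|q|^i.\tag{3}
$$

*Proof.* A nontrivial linear combination of $n$ univariate normal densities with distinct variances has at most $2(n-1)$ zeros (Kalai, Moitra and Valiant, 2010, Proposition 7). Perturbing the variances shows that any combination of $n$ normal densities has at most $2(n-1)$ sign changes.

Fix $s$ and write $q_m(ts)=a_mt+v_mt^2$. For large $\sigma^2$, the equation $F=0$ says that $\sum_m\beta_mN(a_m,\sigma^2+2v_m)$ and $N(0,\sigma^2)$ share their first $2k$ moments. The difference of their densities is thus orthogonal to all polynomials of degree at most $2k$. It has at most $2k$ sign changes, so one such polynomial matches its sign. Hence the difference vanishes.

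By (E), $a_m=v_m=0$ for all $m$. Since $s$ was arbitrary, $q=0$. Compactness and scaling give (3). ∎

Let $H_i(\mu,v)$ be the coefficient of $t^i$ in $e^{\mu t+vt^2}$.

**Lemma C.2.** *For any positive $\beta_1,\dots,\beta_k$, the map*

$$
\Psi_\beta(z_1,\dots,z_k)=\Big(\sum_m\beta_mH_i(z_m)\Big)_{i=1}^{2k},\qquad z_m=(\mu_m,v_m),
$$

*sends $\mathbb R^{2k}$ onto $\mathbb R^{2k}$.*

*Proof.* By Lemma C.1, $\Psi_\beta$ vanishes only at the origin. Its Brouwer degree there is therefore independent of $\beta$. We show by induction that the degree is $\pm k!$. The image then contains a neighborhood of zero, and scaling gives surjectivity.

First consider the planar map $(H_{2k-1},H_{2k})$ on the curve $\mu^4+v^2=1$. For $v<0$,

$$
H_i(\mu,v)=(-2v)^{i/2}He_i\big(\mu/\sqrt{-2v}\big)/i!,
$$

where $He_i$ is the Hermite polynomial. So on the lower half of the curve the two coordinates have $2k-1$ and $2k$ simple, strictly interlacing zeros. On the upper half $H_{2k}>0$, while $H_{2k-1}$ has the sign of $\mu$. Around the whole curve the coordinates thus change sign alternately, $2k$ times each, and have no common zero. The planar degree is $\pm k$. This also settles the case $k=1$.

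For $k\ge2$ take $\beta=(1,\dots,1,\eta)$. For $t\in[0,1]$, consider the map with coordinates

$$
\sum_{m<k}H_i(z_m)+t\eta H_i(z_k)\quad(i\le2k-2),\qquad
t\sum_{m<k}H_i(z_m)+\eta H_i(z_k)\quad(i=2k-1,\,2k).
$$

We claim that for small $\eta$ it has no zero except the origin. Write $|z_m|=|\mu_m|+|v_m|^{1/2}$ and $\varrho=\max_{m<k}|z_m|$.

If $z_k=0$, the first group of equations gives $\varrho=0$. Otherwise, scale so that $|z_k|=1$. The first group and (3) give $\varrho^{2k-2}\le C\eta$. The second group then gives

$$
c\eta\le C\varrho^{2k-1}\le C\eta^{(2k-1)/(2k-2)},
$$

which is false for small $\eta$.

The degrees at $t=1$ and $t=0$ therefore agree. At $t=0$ the map is a product of two maps, of degrees $\pm(k-1)!$ and $\pm k$. ∎

### C.2 Proof of Theorem 2(i) and (iii)

The likelihood is conditional on $\boldsymbol y_{t-1}$. The next lemma shows that this conditioning destroys no direction.

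**Lemma C.3.** *If $P_j\in\mathcal A$, $\sum_jP_j(0)=0$ and $\sum_je_j[P_j]=0$, then all $P_j=0$.*

*Proof.* Put $r=\sum_jr_j[P_j]$. It is bounded by a polynomial, so it lies in $L^2$. The Laplace transform of $r\pi^*$ is $\sum_jP_je^{q_j^*}$, where $q_j^*\in\mathcal Q$ is the cumulant generating function of $\mathsf n_j^*$. In particular $Er=0$.

Every element of $\mathcal A$ takes the same value at $(0,s')$ and $(s',0)$ for $s'\in\mathbb R^p$. So the leading and trailing $p$-dimensional marginals of $r\pi^*$ agree, as do those of $\pi^*$. A single function $\chi$ therefore satisfies

$$
E[r(x_t)\mid\boldsymbol y_{t-1}]=\chi(\boldsymbol y_{t-1}),\qquad
E[r(x_t)\mid\boldsymbol y_t]=\chi(\boldsymbol y_t).
$$

By hypothesis $r(x_t)=\chi(\boldsymbol y_{t-1})$. Thus $\chi(\boldsymbol y_t)$ is an orthogonal projection of $\chi(\boldsymbol y_{t-1})$. The two have the same norm by stationarity, so they are equal. Ergodicity makes $\chi$ constant, and hence $r=0$. Now apply (E). ∎

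*Step 1: the set $\Theta^*$.* For $p\ge1$ the chain $\boldsymbol y_t$ has a positive $p$-step transition density, so its invariant law is unique. Thus $f(\cdot;\theta)=f^*$ implies $\pi(\cdot;\theta)=\pi^*$. For $p=0$ this is immediate.

By (E), the regimes of any $\theta\in\Theta^*$ fall into $M_0$ groups of sizes $k_j\ge1$. Those in group $j$ equal $\vartheta_j^*$ and have total weight $\alpha_j^*$.

*Step 2: expansion.* Near such a point, let group $j$ have total weight $a_j$, relative weights $\beta^j$ and perturbations $q^j\in\mathcal Q^{k_j}$. Put

$$
P_j=a_j-\alpha_j^*+a_jF(\beta^j,q^j),\qquad P=(P_j).
$$

Consider the normal density whose cumulant generating function is $q_j^*+t\mu\ell+t^2Q$, and write $q=\mu\ell+Q$. Differentiating this density in $t$ applies the operator $(\mu\ell+2tQ)(-\nabla)$. Its $i$th Taylor coefficient in $t$ is therefore $(e^q)_i(-\nabla)\mathsf n_j^*$, where $(e^q)_i$ is the part of $e^q$ of degree $i$.

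By Lemma B.1, this density is holomorphic for $|t|\le c/|q|$ and bounded there by $Y\mathsf n_j^*$, with $Y\in L^4$. Cauchy's estimate at $t=1$ and the bound $\mathsf n_j^*\le\pi^*/\alpha_j^*$ give, for $r_\theta=\pi(\cdot;\theta)/\pi^*-1$,

$$
\Big|r_\theta-\sum_jr_j[P_j]\Big|\le CY\sum_j|q^j|^{2k_j+1}=Y\,o(\|P\|).\tag{4}
$$

The last equality uses (3).

Put $\bar r_\theta=E[r_\theta\mid\boldsymbol y_{t-1}]$. Then $h=(r_\theta-\bar r_\theta)/(1+\bar r_\theta)$. By tameness and dominated convergence, $(1+\bar r_\theta)^{-1}\to1$ in $L^4$. So (4) gives

$$
\Big\|h-\sum_je_j[P_j]\Big\|_2=o(\|P\|).\tag{5}
$$

The tuples $P$ lie in a finite-dimensional space and satisfy $\sum_jP_j(0)=0$. By Lemma C.3 and (5), along a sequence approaching our point of $\Theta^*$, $h/\epsilon_n$ converges if and only if $P/\epsilon_n$ does.

*Step 3: the limits of $P/\epsilon_n$.* Put $b_j=\underline\alpha/\alpha_j^*$. Assumption 3 gives $b_j<1/k_j$. We claim that the limits are exactly the tuples in $\prod_j(t_j+\mathcal K_{k_j}(b_j))$ with $\sum_jt_j=0$.

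If $P=O(\epsilon_n)$, then $a_j=\alpha_j^*+O(\epsilon_n)$. The constraints $\beta^j_m\ge\underline\alpha/a_j$ and $\beta_m^j\ge b_j$ thus differ by $O(\epsilon_n)$. We can pass from either to the other by moving $\beta^j$ a distance $O(\epsilon_n)$ toward equal weights. This changes $F$ by $O(\epsilon_n|q^j|)=o(\epsilon_n)$, so every limit has the stated form.

Conversely, curve selection, as in Lemma 2(ii), lets all groups reach their targets along one sequence $\epsilon_n$. Set $a_j=\alpha_j^*+\epsilon_nt_j$ and adjust the weights as above. By (3) the perturbations tend to zero, so the regimes eventually lie in $\Phi$. This proves the claim.

*Step 4: removing the ordinary scores.* Adding $\bar q\in\mathcal Q$ to every $q_m$ multiplies $1+F$ by $e^{\bar q}$, up to terms of degree above $2k$. Taking $\bar q$ proportional to $\epsilon_n$ shows that $\mathcal K_k+\mathcal Q=\mathcal K_k$. Since $F_1+F_2\in\mathcal Q$, it follows that

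$$
\mathcal K_k=\mathcal Q\oplus\mathcal C_k,\qquad\mathcal C_1=\{0\}.
$$

In $\Theta_0$ the regimes within each group coincide, which amounts to $k_j=1$. Hence $\Lambda_0=\mathcal S$. Likewise, $\Lambda_1$ is the orthogonal sum of $\mathcal S$ and the union of the cones displayed in (i). Because $V$ is additive over orthogonal sums, Theorem 1 gives the stated limit. Injectivity follows from Lemma C.3.

For (iii), restrict to $Q_m=v_m\ell^2$ and apply Lemma C.2. When $p=0$, the span already contains all polynomials with terms of degrees $3,\dots,2k$. ∎

### C.3 Proof of Theorem 2(ii)

Let $k\in\{2,3\}$, and suppose $F/\epsilon\to P\in\mathcal C_k(b)$ along a sequence. Then $|q|\to0$ by (3). The shift $\bar q=-F_1-F_2+F_1^2/2$ is $o(\epsilon)$ and makes $F_1=F_2=0$, so we assume these equalities.

Put $A_m=Q_m+\mu_m^2\ell^2/2\in\mathcal T$, and let $\langle\cdot\rangle$ denote averaging over $m$ with weights $\beta$. Expanding the exponentials gives $\langle\mu\rangle=0$, $\langle A\rangle=0$, and

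$$
F_3=\ell\langle\mu A\rangle-\tfrac13\ell^3\langle\mu^3\rangle,\qquad
F_4=\tfrac12\langle A^2\rangle-\tfrac1{12}\ell^4\langle\mu^4\rangle.
$$

Choose a $\beta$-orthonormal basis $(1,\xi)$ or $(1,\xi,\zeta)$ of $\mathbb R^k$ such that $\mu_m=\delta\xi_m$ with $\delta\ge0$. Its entries are bounded, since $\beta_m\ge b$. Put $c_i=\langle\xi^i\rangle$ and write

$$
A_m=\xi_m\big(E+\tfrac13c_3\delta^2\ell^2\big)+\zeta_mG,\qquad E,G\in\mathcal T,
$$

with $G=0$ if $k=2$. Every choice of $(\delta,E,G)$ defines a configuration with $F_1=F_2=0$. Substitution yields

$$
F_3=\delta\ell E,\qquad
2F_4=E^2+G^2-\kappa^2\delta^4\ell^4+\tfrac23c_3\delta\ell F_3,\tag{6}
$$

where $\kappa^2=c_4/6-c_3^2/9$. Since $c_4\ge\max(1,c_3^2)$, we have $\kappa^2\ge1/18$. The last term in (6) is $o(\epsilon)$.

*Necessity.* Pass to a subsequence along which $\kappa$ converges and $\delta^4/\epsilon\to L\in[0,\infty]$. If $L>0$, then $E=O(\epsilon/\delta)$, so $E^2=o(\epsilon)$.

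Suppose $L<\infty$. Then (6) gives $E^2+G^2=O(\epsilon)$, so $E$ and $G$ are $O(\epsilon^{1/2})$. Hence $|q|=O(\epsilon^{1/4})$, and $P$ has no terms of degree above four. Along a subsequence, $G^2/(2\epsilon)$ tends to the square of an element of $\mathcal T$. The rest of $P$ has one of two forms.

- If $L>0$, it is $\ell E^\circ-a'\ell^4$ with $E^\circ\in\mathcal T$ and $a'\ge0$.
- If $L=0$, it is $a\ell E^\circ+a'(E^\circ)^2$ with $a'\ge0$, where $E^\circ$ is a limit of the direction of $E$.

Now suppose $L=\infty$. Then

$$
(G-\kappa\delta^2\ell^2)(G+\kappa\delta^2\ell^2)=O(\epsilon),
$$

which is impossible for $k=2$. For $k=3$, one factor has norm at least $c\delta^2$. For polynomials of bounded degree, the norm of a product is at least a constant times the product of the norms. After changing the sign of $\zeta$ if necessary, we obtain

$$
G=\kappa\delta^2\ell^2+X,\qquad X=O(\epsilon/\delta^2)=o(\delta^2).\tag{7}
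$$

Since $X^2=o(\epsilon)$, equation (6) gives $F_4=\kappa\delta^2\ell^2X+o(\epsilon)$.

Setting $E=X=0$ turns each $Q_m$ into a multiple of $\ell^2$ and changes it by $O(\epsilon/\delta^2)$. As $|q|=O(\delta)$, for $i=5,6$ this changes $F_i$ by

$$
O(\delta^{i-2}\epsilon/\delta^2)=o(\epsilon).\tag{8}
$$

Therefore $P\in\ell\mathcal T+\ell^2\mathcal T+\mathbb R\ell^5+\mathbb R\ell^6$.

*Sufficiency.* Fix any admissible $\beta$. Since the cone is closed, it suffices to reach a dense set of targets.

First fix the basis, let $a'>0$, and take $G=\sqrt{2\epsilon}\,G^\circ$, with $G^\circ=0$ if $k=2$.

- To reach $a\ell E^\circ+a'(E^\circ)^2+(G^\circ)^2$, choose the sign of $E^\circ$ so that $a\ge0$. Take $E=\sqrt{2a'\epsilon}\,E^\circ$ and $\delta=a\sqrt{\epsilon/(2a')}$.
- To reach $\ell E^\circ-a'\ell^4+(G^\circ)^2$, take $\kappa^2\delta^4=2a'\epsilon$ and $E=\epsilon E^\circ/\delta$.

In both cases $|q|=O(\epsilon^{1/4})$, so (6) gives the required limit.

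Finally let $k=3$, with target $\ell E^\circ+\ell^2X^\circ+a\ell^5+a'\ell^6$ and $a'\ne0$. Lemma C.2 supplies configurations with $F=\epsilon(a\ell^5+a'\ell^6)$ exactly. The necessity argument shows that they satisfy $\delta^4/\epsilon\to\infty$. By (6), they have $E=0$, and $X=0$ in (7).

Change these two coordinates to $E=\epsilon E^\circ/\delta$ and $X=\epsilon X^\circ/(\kappa\delta^2)$. Equations (6) and (8) show that $F/\epsilon$ now tends to the target. ∎

### C.4 Proof of (1) and Corollary 1

For $M_0=1$, direct integration gives

$$
E\Big[\frac{\mathsf n^*(x_t-a)}{\mathsf n^*(x_t)}\,\frac{\mathsf n^*(x_t-b)}{\mathsf n^*(x_t)}\Big]=\exp(a'\Gamma_{p+1}^{-1}b).
$$

Applying $P(\nabla_a)Q(\nabla_b)$ at zero shows that $E[r[P]r[Q]]$ is the first term of (1). Since $E[r[P]\mid\boldsymbol y_{t-1}]=\bar P(-\nabla)\mathsf n_p/\mathsf n_p$, the same calculation gives the second term.

By (1), homogeneous polynomials of different degrees yield orthogonal scores. Hence $\tilde e=e$ on $\mathcal C_k$, and the two pieces of $\mathcal C_2$ contribute

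$$
\sup_E\big[Z(\ell E)^2+Z(E^2)_+^2\big]\qquad\text{and}\qquad\sup_EZ(\ell E)^2+Z(\ell^4)_-^2.
$$

Their maximum is the limit in (i).

For $p=0$, Theorem 2(i) and (iii) show that each cone in the maximum is a linear space of dimension $\sum_j(2k_j-2)=2(M-M_0)$. When $M_0=1$ there is only one such space. This proves (ii). ∎
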